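\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vn}{{\mathbf n}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vo}{{\mathbf 0}}
\newcommand{\vX}{{\mathbf X}}
\newcommand{\vY}{{\mathbf Y}}
\newcommand{\vZ}{{\mathbf Z}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Pb}{{\mathsf P}}

\begin{document}

\title{On Weak Ergodicity and the Rate of Convergence for Projections of a Multidimensional Birth-Death Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multidimensional inhomogeneous birth-death process whose
intensities lie between given constants. For a coordinate with birth
intensities at most $L_j$ and death intensities at least $m_j>L_j$, we
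find the sharp rate $(\sqrt{m_j}-\sqrt{L_j})^2$ for the reduced linear
system of Zeifman, Satin, Kiseleva and Korolev, and determine which
non-degenerate bounds guarantee weak ergodicity. If $L_i<m_i$ for all
$i$ and one of two explicit smallness conditions holds, the projection
itself converges at the rate $\min_i(\sqrt{m_i}-\sqrt{L_i})^2$ of
independent queues.
\end{abstract}

\section{Introduction}

Multidimensional birth-death processes (BDP) describe queues with
coupled servers and other systems of interacting populations, see
\cite{bjl,js}. For homogeneous models, coupling has given exponential
bounds for mean-field BDP \cite{thai}, for weakly interacting particles
\cite{mon}, and for a queue interacting with its environment
\cite{bpss}. Less is known when the intensities depend arbitrarily on
time and on the state.

One-dimensional inhomogeneous BDP are usually treated by the
logarithmic norm \cite{gz,z95}, and the state probabilities of
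projections were estimated in \cite{z15,z16}. The closest result to
ours is Theorem~2 of Zeifman, Satin, Kiseleva and Korolev \cite{zskk}.
It assumes that the birth and death intensities of type $j$ lie in
$[l_j,L_j]$ and $[m_j,M_j]$, where
\begin{equation}\label{old}
L_j<m_j,\qquad \alpha_*=l_j+m_j-2\sqrt{L_jM_j}>0,
\end{equation}
and gives the rate $\alpha_*$ for a reduced linear system associated
with the $j$th coordinate. The coefficients of that system depend on
the initial distribution, so the estimate does not compare the
projections of two differently started processes.

\smallskip

Here we improve this theorem in two directions. First, we drop the
assumption $\alpha_*>0$ and, at the cost of a constant factor, replace
$\alpha_*$ by the sharp rate $\alpha_j=(\sqrt{m_j}-\sqrt{L_j})^2$
(Theorem~\ref{t1}). Second, we compare the projections themselves. For
$L_j<m_j$ and non-degenerate bounds, Theorem~\ref{t2} says exactly when
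the bounds guarantee weak ergodicity; (\ref{old}) alone does not. If
$L_i<m_i$ for all $i$, the convergence is exponential
(Theorem~\ref{t3}). Our main results, Theorems~\ref{t4} and~\ref{t5},
show that under additional explicit smallness conditions the rate is
$\min_i\alpha_i$, so that the interaction costs nothing in the
exponent. This covers every two-dimensional process satisfying
(\ref{old}) for both coordinates, and for weak interaction it gives a
bound independent of the dimension. Section~2 compares the process with
independent queues, and Section~3 derives the theorems.

\smallskip

Several ideas are borrowed. Coupling at the zeros of a dominating
process, used for Theorems~\ref{t1}--\ref{t3}, is classical
\cite{km,lmt}. The indicators used for Theorem~\ref{t4} form a bounding
chain in the sense of \cite{huber}. For Theorem~\ref{t5} we use an
influence matrix of Dobrushin's type \cite[Chapter~I]{lig85}, paths of
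disagreement \cite{bm}, and a count of infected intervals similar to
that in \cite[Theorem~1]{fmv}. The usual Dobrushin estimate subtracts
the strength of the interaction from the exponent. We avoid this loss
by using each busy period of the dominating queues only once.

\smallskip

Let $\vX(t)=(X_1(t),\dots,X_d(t))$ be a Markov chain on
$\mathbb Z_+^d$ which jumps from $\vn$ to $\vn+\ve_i$ with intensity
$\lambda_{i,\vn}(t)$ and to $\vn-\ve_i$ with intensity
$\mu_{i,\vn}(t)$. The intensities are measurable in $t$, and
$\mu_{i,\vn}=0$ if $n_i=0$. Fix finite constants $0\le l_i\le L_i$ and
$0<m_i\le M_i$ with $L_i>0$. All processes below are
\emph{admissible}, which means that for all $i$, $\vn$, $t$
\begin{equation}\label{adm}
l_i\le\lambda_{i,\vn}(t)\le L_i,\qquad
m_i\le\mu_{i,\vn}(t)\le M_i\ \text{ if } n_i\ge1 .
\end{equation}
The bounds of type $i$ are \emph{non-degenerate} if $l_i<L_i$ or
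$m_i<M_i$.

Fix $j$. Write $\vp(t)$ for the distribution of $\vX(t)$,
$\vx(t)=(x_0(t),x_1(t),\dots)^\top$ for that of $X_j(t)$, and
$\|\cdot\|$ for the $l_1$-norm. We call $X_j(t)$ \emph{weakly ergodic}
if $\|\vx^*(t)-\vx^{**}(t)\|\to0$ for every two initial distributions
$\vp^*(0)$, $\vp^{**}(0)$. Estimates are stated for two initial states
$\vn^*$, $\vn^{**}$, in terms of
$$
y_i=\max(n_i^*,n_i^{**}),\qquad \vy=(y_1,\dots,y_d);
$$
general initial distributions are handled by averaging. The exponent in
an estimate is \emph{sharp} if, for every larger $s$, the left-hand
side fails to be $O(e^{-st})$ for some admissible process and some
initial states.

\section{Bounds for a system of dominating queues}

Take independent Poisson point processes $N_i^+$ on
$(0,\infty)\times(0,L_i]$ and $N_i^-$ on $(0,\infty)\times(0,M_i]$,
$1\le i\le d$, of unit intensity. At a point $(t,u)$ of $N_i^+$ let
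$X_i$ increase by one if $u\le\lambda_{i,\vX(t-)}(t)$. At a point
$(t,u)$ of $N_i^-$ let it decrease by one if
$u\le\mu_{i,\vX(t-)}(t)$. This constructs all admissible processes on
one probability space. Let $\vX^*$, $\vX^{**}$ be the copies of $\vX$
started at $\vn^*$, $\vn^{**}$. Once they meet, they stay together.

Let $\vY$ be the process with constant intensities $L_i$, $m_i$,
started at $\vy$. Its coordinates are independent $M/M/1$ queues, and
its paths are monotone in $\vy$. A coordinate $X_i$ increases only when
$Y_i$ does. When $Y_i$ decreases, $X_i$ decreases too or is already
zero. Hence
\begin{equation}\label{dom}
\max\left(X_i^*(t),X_i^{**}(t)\right)\le Y_i(t),\qquad t\ge0 .
\end{equation}
In particular, the copies agree in coordinate $i$ whenever $Y_i=0$. We
shall combine this with the coupling inequalities
\begin{equation}\label{coup}
\begin{gathered}
\|\vx^*(t)-\vx^{**}(t)\|\le2\,\Pb\left(X_j^*(t)\ne X_j^{**}(t)\right),\\
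\|\vx^*(t)-\vx^{**}(t)\|\le\|\vp^*(t)-\vp^{**}(t)\|
\le2\,\Pb\left(\vX^*(t)\ne\vX^{**}(t)\right).
\end{gathered}
\end{equation}

\smallskip

Let $\tau_i=\inf\{t\ge0:Y_i(t)=0\}$. A subscript of $\Pb$ or $\E$
indicates the initial state. Suppose that $L_i<m_i$, and put
$$
\rho_i=\frac{L_i}{m_i},\qquad \beta_i=\sqrt{\frac{m_i}{L_i}},\qquad
\psi_i(z)=L_i+m_i-L_iz-\frac{m_i}{z}.
$$
The maximum of $\psi_i$ on $(0,\infty)$ is
$\psi_i(\beta_i)=\alpha_i=(\sqrt{m_i}-\sqrt{L_i})^2$. Before $\tau_i$
the queue is a random walk, so $z^{Y_i(t)}e^{\psi_i(z)t}$ stopped at
$\tau_i$ is a positive martingale. Therefore
\begin{equation}\label{mart}
\E_k\left[z^{Y_i(t)};\,\tau_i>t\right]\le z^ke^{-\psi_i(z)t},\qquad
\E_k\,e^{\alpha_i\tau_i}\le\beta_i^k .
\end{equation}

The stationary distribution of $Y_i$ is
$\pi_i(k)=(1-\rho_i)\rho_i^k$. By monotonicity, the queue started at
zero is stochastically dominated by $\pi_i$ at all times. Put
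$$
G_i(t)=\sum_{k\ge0}\pi_i(k)\,\Pb_{k+1}(\tau_i>t),\quad\text{so that}\quad
\sum_{k\ge0}\pi_i(k)\,\Pb_k(\tau_i>t)=\rho_iG_i(t).
$$
From (\ref{mart}) we get
\begin{equation}\label{G}
\int_0^\infty e^{\alpha_it}G_i(t)\,dt\le
\frac1{\alpha_i}\left(\frac{(1-\rho_i)\beta_i}{1-\rho_i\beta_i}-1\right)
=\frac{\beta_i}{\alpha_i}.
\end{equation}

For lower bounds we use the classical formula for the busy period
density \cite[Chapter~III]{asm}. Divided by $m_i$, it reads
\begin{equation}\label{h}
h_i(t):=\Pb_1\left(Y_i(t)=1,\ \tau_i>t\right)
=e^{-(L_i+m_i)t}\,\frac{I_1(2t\sqrt{L_im_i})}{t\sqrt{L_im_i}},
\end{equation}
where $I_1$ is the modified Bessel function. Thus $h_i(t)$ is of exact
order $t^{-3/2}e^{-\alpha_it}$ as $t\to\infty$.

\smallskip

If instead $L_i=m_i$, then $Y_i$ is distributed as the image of a
symmetric random walk on $\mathbb Z$ under $k\mapsto\max(k,-1-k)$. By
the local limit theorem there are $c,c'>0$ such that
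\begin{equation}\label{crit}
\Pb_0(Y_i(t)=0)\ge ct^{-1/2},\qquad
\sup_k\Pb_0(Y_i(t)=k)\le c't^{-1/2},\qquad t\ge1 .
\end{equation}

\begin{remark}
The integral in (\ref{G}) is finite at the critical exponent $\alpha_i$
itself. This is why a small interaction can leave the exponent
unchanged.
\end{remark}

\section{Ergodicity and bounds on the rate of convergence for a projection}

Summing the forward Kolmogorov equations over the states with $n_j=k$
gives, as in \cite{zskk}, the system $d\vx/dt=\tilde A(t)\vx$. Here
$\tilde A=(\tilde a_{ik})_{i,k\ge0}$ is the transposed intensity matrix
of the one-dimensional BDP with intensities
$$
\tilde\lambda_k(t)=\E\left(\lambda_{j,\vX(t)}(t)\mid X_j(t)=k\right),\quad
\tilde\mu_k(t)=\E\left(\mu_{j,\vX(t)}(t)\mid X_j(t)=k\right).
$$
If $x_k(t)=0$, take any constants allowed by (\ref{adm}). These
intensities depend on $\vp(0)$ and satisfy the bounds of type $j$. The
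reduced system of \cite{zskk} is
\begin{equation}\label{red}
\frac{d\vw}{dt}=\tilde B(t)\vw,\qquad
\tilde B=(\tilde a_{ik}-\tilde a_{i0})_{i,k\ge1}.
\end{equation}
Its solutions are measured in the norm
$$
\|D_z\vw\|=\sum_{k\ge1}z^{k-1}|\bar w_k|,\qquad
\bar w_k=\sum_{i\ge k}w_i,\qquad z>1 .
$$
The choice made in \cite{zskk} is $z=\sqrt{M_j/L_j}$.

\medskip

{\bf 1.} Let $L_j<m_j$, and let $\vw$ solve (\ref{red}) with
$\|D_z\vw(0)\|<\infty$. Adjoin the coordinate $w_0=-\bar w_1$. The
extended vector solves the system with matrix $\tilde A$. Its initial
value is the absolutely convergent sum
$\sum_{k\ge1}\bar w_k(0)(\delta_k-\delta_{k-1})$, where $\delta_k$ is
the unit mass at $k$.

Apply Section~2 to the one-dimensional Markov chain with intensities
$\tilde\lambda_k$, $\tilde\mu_k$. Its copies started at $k$ and $k-1$
lie below the queue started at $k$, and they coincide from $\tau_j$ on.
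By linearity,
$$
|\bar w_n(t)|\le\sum_{k\ge1}|\bar w_k(0)|\,
\Pb_k\left(Y_j(t)\ge n,\ \tau_j>t\right).
$$
Multiply by $z^{n-1}$ and sum over $n\ge1$. Since
$\sum_{n=1}^Yz^{n-1}\le z^Y/(z-1)$, estimate (\ref{mart}) gives
(\ref{b1}) below.

For the converse take the constant intensities $L_j$, $m_j$ and
$\vw(0)=(1,0,\dots)^\top$. The copies started at $1$ and $0$ differ by
exactly one until $\tau_j$, so $\|D_z\vw(t)\|\ge\Pb_1(\tau_j>t)$. If
$L_j<m_j$, this is at least $h_j(t)$. If $L_j\ge m_j$, it is not
integrable, because $\E_1\tau_j=\infty$. This proves the first result.

\begin{theorem}\label{t1}
Let $L_j<m_j$. Then for every $\vp(0)$, $z>1$ and $t\ge0$ the solutions
of (\ref{red}) satisfy
\begin{equation}\label{b1}
\|D_z\vw(t)\|\le\frac{z}{z-1}\,e^{-\psi_j(z)t}\,\|D_z\vw(0)\| .
\end{equation}
For $z=\beta_j$ the exponent is
$\alpha_j=(\sqrt{m_j}-\sqrt{L_j})^2$, and it is sharp. If
$L_j\ge m_j$, no positive exponent is valid for all admissible
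processes.
\end{theorem}

\begin{remark}
For non-degenerate bounds the exponent is strictly better than that of
\cite{zskk}, even in the norm used there:
$$
\alpha_j\ge\psi_j\left(\sqrt{M_j/L_j}\right)
=\alpha_*+(L_j-l_j)+(M_j-m_j)\sqrt{L_j/M_j}.
$$
\end{remark}

\medskip

{\bf 2.} Let again $L_j<m_j$. Different initial distributions produce
different matrices $\tilde B$, so Theorem~\ref{t1} does not decide
whether $X_j(t)$ is weakly ergodic. Consider the condition
\begin{equation}\label{rec}
L_i\le m_i\ \text{ for all } i,\quad
\text{with equality for at most two indices}.
\end{equation}
Under (\ref{rec}), domination by $\pi_i$ and (\ref{crit}) give
$\Pb_{\vo}(\vY(t)=\vo)\ge\mathrm{const}/t$ for $t\ge1$. So the
irreducible chain $\vY$ is recurrent and reaches $\vo$ almost surely.
By (\ref{dom}) and (\ref{coup}), $X_j(t)$ is weakly ergodic.

Now suppose that (\ref{rec}) fails and all bounds are non-degenerate.
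Let $\vZ$ be the process with constant intensities $l_i$, $M_i$,
started at $\vo$. Choose a set $J$ of indices and a function $g$ as
follows. If $L_i>m_i$ for some $i$, take $J=\{i\}$ and $g(t)=vt$, where
$\max(l_i-M_i,0)<v<L_i-m_i$. Otherwise let $J$ consist of three indices
with $L_i=m_i$, and take $g(t)=t^{1/7}$. Put
$S(\vn)=\sum_{i\in J}n_i$. For $\vY(0)=\vo$ we have almost surely
\begin{equation}\label{sep}
S(\vY(t))-g(t)\to+\infty,\qquad S(\vZ(t))-g(t)\to-\infty .
\end{equation}
In the first case this is the strong law of large numbers. In the
second case, (\ref{crit}) shows that for integer $k$
$$
\Pb\left(S(\vY(k))\le2g(k)\right)=O\left(k^{3/7-3/2}\right),
$$
which is summable. The probabilities $\Pb(S(\vZ(k))\ge g(k)/2)$ are
summable too, since $l_i<M_i$ and $Z_i(k)$ is dominated by a fixed
geometric law. The number of Poisson points with times in $[k,k+1]$ is
almost surely $o(g(k))$. Hence (\ref{sep}) follows from the
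Borel--Cantelli lemma.

Fix $\varepsilon>0$. By (\ref{sep}) there is $K$ such that, with
probability at least $1-\varepsilon$, $S(\vZ(t))\le K+g(t)$ for all
$t$. There is also an initial state $\vy$ such that, with probability
at least $1-\varepsilon$, $S(\vY(t))>K+g(t)$ for all $t$. Indeed,
(\ref{sep}) and monotonicity take care of all $t\ge t_0$, with $t_0$
independent of $\vy$, and a large $\vy$ takes care of $[0,t_0]$.

Define an admissible process by using the intensities $L_i$, $m_i$ when
$S(\vn)>K+g(t)$ and $l_i$, $M_i$ otherwise, for all $i$. Its copy
$\vX^*$ started at $\vy$ coincides with $\vY$ forever with probability
at least $1-\varepsilon$. The same holds for its copy $\vX^{**}$
started at $\vo$ and the process $\vZ$. Consequently
$$
\liminf_{t\to\infty}\left(x_0^{**}(t)-x_0^*(t)\right)\ge
\frac{L_j}{m_j}-\frac{l_j}{M_j}-2\varepsilon,
$$
which is positive for small $\varepsilon$. We arrive at a criterion.

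\begin{theorem}\label{t2}
Let $L_j<m_j$, and let the bounds of all types be non-degenerate. Then
$X_j(t)$ is weakly ergodic for every admissible process if and only if
(\ref{rec}) holds.
\end{theorem}

\begin{remark}
Thus for $d\ge2$ condition (\ref{old}) does not imply that the
projection forgets the initial state. The weak ergodicity asserted in
\cite[Theorem~2]{zskk} has to be understood as a property of
(\ref{red}) with $\tilde B(t)$ fixed.
\end{remark}

\medskip

{\bf 3.} From now on let
\begin{equation}\label{stab}
L_i<m_i\ \text{ for all } i,\qquad
\alpha=\min_i\left(\sqrt{m_i}-\sqrt{L_i}\right)^2 .
\end{equation}
The chain $\vY$ is reversible with respect to
$\pi=\pi_1\otimes\dots\otimes\pi_d$, with Dirichlet form
$$
\mathcal E(f)=\sum_{\vn}\pi(\vn)\sum_iL_i
\left(f(\vn+\ve_i)-f(\vn)\right)^2 .
$$
The spectral gap of $Y_i$ is $\alpha_i$ \cite{kmg}, and the gap of a
product is the least gap of its factors \cite{lig89}. So
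$\mathcal E(f)\ge\alpha\,\mathrm{Var}_\pi f$ on $L^2(\pi)$. Put
$$
\gamma=\inf\left\{\mathcal E(f):\ f(\vo)=0,\ \pi(f^2)=1\right\}.
$$
For such $f$ the Cauchy--Schwarz inequality gives
$\mathrm{Var}_\pi f\ge\pi(\vo)$. Hence $\gamma\ge\alpha\pi(\vo)$.

Let $T_0$ be the hitting time of $\vo$ by $\vY$. The chain killed at
$T_0$ has semigroup $e^{-tH}$, where $H$ is self-adjoint on
$\{f\in L^2(\pi):f(\vo)=0\}$ and $\gamma$ is the bottom of its
spectrum. The set $U=\{\vn:\vn\ge\vy\}$ has measure
$\pi(U)=\prod_i\rho_i^{y_i}$. By monotonicity and the Cauchy--Schwarz
inequality,
$$
\Pb_{\vy}(T_0>t)\le\frac1{\pi(U)}\sum_{\vn\in U}\pi(\vn)\Pb_{\vn}(T_0>t)
\le\pi(U)^{-1/2}e^{-\gamma t}.
$$
With (\ref{dom}) and (\ref{coup}) this gives (\ref{b3}) below.

If all $l_i=0$, then $\vY$ stopped at $T_0$ is admissible. Start it at
$\vy\neq\vo$ and at $\vo$. With a fixed positive probability, the only
Poisson point with time in $(t,t+1]$ is a point of $N_j^+$. So
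$$
\|\vx^*(t+1)-\vx^{**}(t+1)\|\ge\mathrm{const}\cdot\Pb_{\vy}(T_0>t).
$$
Suppose the left-hand side is $O(e^{-st})$ for each $\vy$. Then so is
$\langle1_{\vy},e^{-tH}1_{\vy}\rangle_\pi$, and the spectral measure of
each indicator $1_{\vy}$ is carried by $[s,\infty)$. These indicators
span a dense subspace, so $s\le\gamma$. This yields the next theorem.

\begin{theorem}\label{t3}
Under (\ref{stab}), for all $t\ge0$,
\begin{equation}\label{b3}
\|\vx^*(t)-\vx^{**}(t)\|\le2e^{-\gamma t}\prod_i\beta_i^{y_i},
\qquad\text{where }\ \gamma\ge\alpha\prod_i(1-\rho_i)>0 .
\end{equation}
If all $l_i=0$, the exponent $\gamma$ is sharp.
\end{theorem}

\medskip

{\bf 4.} Let (\ref{stab}) hold. To reach the exponent $\alpha$ we avoid
waiting until all queues are empty together. Let $\theta_i$ be the
smaller root of
$$
f_i(x)=m_ix^2-(L_i+M_i)x+l_i .
$$
Since $f_i(0)\ge0$, $f_i(\rho_i)\le0$ and $f_i(1)\le0$, we have
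$0\le\theta_i\le\rho_i$, and the other root is at least $1$. Put
\begin{equation}\label{q}
q_i=\frac{1-\rho_i}{1-\rho_i\beta_i}-\frac{1-\rho_i}{1-\theta_i\beta_i},
\qquad Q=\sum_i\frac{q_i}{1+q_i},
\end{equation}
and assume that $Q<1$.

Define indicators $\xi_i(t)$ as follows. Initially $\xi_i=1$ if and
only if $y_i>0$. The indicator is set to $1$ at each point of $N_i^+$
with $u>l_i$, and at each point of $N_i^-$ with $u>m_i$ that occurs
while $Y_i>0$. It is reset to $0$ when $Y_i$ reaches zero. No other
points can separate $X_i^*$ from $X_i^{**}$. Therefore
\begin{equation}\label{xi}
\xi_i(t)=0\quad\text{implies}\quad X_i^*(t)=X_i^{**}(t).
\end{equation}

The pairs $(Y_i,\xi_i)$ are independent homogeneous Markov chains. Each
is at $(0,0)$ whenever $Y_i=0$, so it has a stationary distribution.
The stationary probabilities $\nu_k$ of the states $(k,0)$ satisfy
$$
\nu_0=1-\rho_i,\qquad
(L_i+M_i)\nu_k=l_i\nu_{k-1}+m_i\nu_{k+1},\quad k\ge1 .
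$$
The only summable solution is $\nu_k=(1-\rho_i)\theta_i^k$. Thus $q_i$
is the stationary mean of the increasing function
$\xi_i\beta_i^{Y_i}$. Every Poisson point preserves the coordinatewise
order of the pairs, and $(0,0)$ is the least state. Hence
\begin{equation}\label{qq}
\E_{(0,0)}\left[\xi_i(t)\beta_i^{Y_i(t)}\right]\le q_i,\qquad t\ge0 .
\end{equation}

Put $\sigma_0=\max_i\tau_i$. By (\ref{mart}),
$\E e^{\alpha\sigma_0}\le\sum_i\beta_i^{y_i}$. By a \emph{word} we mean
a sequence of indices $(i_1,\dots,i_r)$, $r\ge0$, in which neighbours
are distinct. For a fixed word let
$$
\sigma_p=\inf\{t\ge\sigma_{p-1}:Y_{i_p}(t)=0\},\qquad1\le p\le r .
$$
We claim that
\begin{equation}\label{word}
\E\Big[e^{\alpha\sigma_r}\prod_{p=1}^r\xi_{i_p}(\sigma_{p-1})\Big]
\le q_{i_1}\cdots q_{i_r}\sum_i\beta_i^{y_i}.
\end{equation}
To see this, expose the paths in stages. At stage $0$ expose each pair
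$(Y_i,\xi_i)$ up to its own time $\tau_i$. At stage $p$ expose only the
pair $i_p$ further, up to $\sigma_p$. After stage $p$, every pair is
exposed up to a time not exceeding $\sigma_p$ at which it equals
$(0,0)$. Given the earlier stages, $\sigma_p$ is a stopping time for
the pair $i_p$ alone. So, by induction and the strong Markov property,
the unexposed parts are conditionally independent chains started at
$(0,0)$. Now apply (\ref{mart}) at time $\sigma_{p-1}$, and then
(\ref{qq}). Given the stages before $p$, the mean of
$e^{\alpha(\sigma_p-\sigma_{p-1})}\xi_{i_p}(\sigma_{p-1})$ is at most
$q_{i_p}$. This proves (\ref{word}).

Let $T$ be the first time $t\ge\sigma_0$ at which all $\xi_i$ vanish.
It is finite because $\vY$ is recurrent. As long as $\sigma_{p-1}<T$,
choose $i_p$ with $\xi_{i_p}(\sigma_{p-1})=1$. Consecutive indices so
chosen are distinct, and $\sigma_{p-1}<\sigma_p\le T$. There are
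finitely many jumps before $T$, so the procedure ends with a word for
which $\sigma_r=T$ and the product in (\ref{word}) equals $1$. Hence
$\E e^{\alpha T}$ is at most the sum of (\ref{word}) over all words.

Let $W$ be the sum of $q_{i_1}\cdots q_{i_r}$ over words of length at
most $n$, including the empty one, and let $W_i$ be the part with
$i_1=i$. Then $W_i\le q_i(W-W_i)$, and so
$W=1+\sum_iW_i\le1+QW$. Letting $n\to\infty$ we find
$$
\E e^{\alpha T}\le\frac1{1-Q}\sum_i\beta_i^{y_i}.
$$
By (\ref{xi}) the copies coincide from $T$ on. Markov's inequality and
(\ref{coup}) give (\ref{b4}) below.

\smallskip

Next we show that (\ref{old}) implies $q_j<1$. Omit the index, rescale
time so that $m=1$, and put $\kappa=\sqrt L<1$ and
$\eta=\kappa^2+\kappa-1$. Then
$$
q=1+\kappa-\frac{\kappa(1-\kappa^2)}{\kappa-\theta},
$$
so $q<1$ is equivalent to $\theta>\eta$. As $\eta<\kappa^2<1$, it is
enough to check that $f(\eta)>0$. Condition (\ref{old}) says that
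$l>2\kappa\sqrt M-1$, and in particular $1\le\sqrt M<1/\kappa$. The
function $2\kappa v-\eta v^2$ increases on $[1,1/\kappa]$. Therefore
\begin{align*}
f(\eta)&>\eta^2-\kappa^2\eta-1+2\kappa\sqrt M-\eta M\\
&\ge\eta^2-\kappa^2\eta-1+2\kappa-\eta=(1-\kappa)^2(1+\kappa)>0 .
\end{align*}
For $d=2$, the inequalities $q_1,q_2<1$ give $Q<1$.

\smallskip

It remains to prove sharpness when the bounds of type $j$ are
non-degenerate. If $\alpha=\alpha_j$, take constant intensities $L_k$,
$m_k$ for all $k$ and the initial states $\ve_j$, $\vo$. Then
$x_0^{**}(t)-x_0^*(t)=h_j(t)$.

If $\alpha=\alpha_i$ with $i\ne j$, modify this process by giving
coordinate $j$ the intensities $l_j$, $M_j$ whenever $n_i=0$. Start it
at $\ve_i$ and $\vo$. The construction preserves the order
$\vX^*\ge\vX^{**}$, so
$$
x_0^{**}(t)-x_0^*(t)=\Pb\left(X_j^*(t)>0=X_j^{**}(t)\right).
$$
The event $\{\tau_i>t,\ Y_i(t)=1,\ Y_j(t)=0\}$ has probability at least
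$(1-\rho_j)h_i(t)$. On it, $X_i^*=1$ and
$X_i^{**}=X_j^*=X_j^{**}=0$ at time $t$. Now prescribe all the Poisson
points with times in $(t,t+1]$. If $l_j<L_j$, require a single point,
belonging to $N_j^+$, with $u>l_j$. Otherwise require a point of
$N_j^+$ followed by a point of $N_j^-$ with $u>m_j$. This has a fixed
positive probability and leads to $X_j^*=1$, $X_j^{**}=0$. Thus
$x_0^{**}(t+1)-x_0^*(t+1)\ge\mathrm{const}\cdot h_i(t)$, and (\ref{h})
completes the proof of the following theorem.

\begin{theorem}\label{t4}
Let (\ref{stab}) hold, and let $Q<1$ in (\ref{q}). Then for all $t\ge0$
\begin{equation}\label{b4}
\|\vx^*(t)-\vx^{**}(t)\|\le\|\vp^*(t)-\vp^{**}(t)\|
\le\frac{2e^{-\alpha t}}{1-Q}\sum_i\beta_i^{y_i}.
\end{equation}
If the bounds of type $j$ are non-degenerate, the exponent $\alpha$ is
sharp for the projection. For $d=2$ the hypotheses are satisfied
whenever (\ref{old}) holds for both coordinates.
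\end{theorem}

\begin{remark}
We always have $q_i\le\sqrt{\rho_i}+\rho_i$, and $q_i\to0$ as
$l_i\to L_i$, $M_i\to m_i$. So in any fixed dimension $Q<1$ holds both
in light traffic and for narrow intervals. For example, let $d=2$,
$l_i=1/2$, $L_i=1$, $m_i=4$, $M_i=5$. The exponent of \cite{zskk} for
the reduced system is $\alpha_*\approx0.028$, whereas (\ref{b4}) bounds
the distance between the actual distributions by
$14(2^{y_1}+2^{y_2})e^{-t}$.
\end{remark}

\medskip

{\bf 5.} Let (\ref{stab}) hold. For large $d$ we take into account how
strongly each coordinate acts on the others. For $k\ne i$ let
$a_{ik},b_{ik}\ge0$ be such that
\begin{equation}\label{lip}
|\lambda_{i,\vn}(t)-\lambda_{i,\vn'}(t)|\le a_{ik},\qquad
|\mu_{i,\vn}(t)-\mu_{i,\vn'}(t)|\le b_{ik}
\end{equation}
for all $t$ whenever $\vn$ and $\vn'$ differ only in coordinate $k$.
The dependence on $n_i$ and $t$ remains arbitrary. Define
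$C=(c_{ik})$ by
\begin{equation}\label{C}
c_{ii}=0,\qquad
c_{ik}=\frac{\beta_ia_{ik}+b_{ik}/\beta_i}{\alpha_i},\quad k\ne i .
\end{equation}

Suppose that the two copies agree in coordinate $i$ just before time
$t$, and let $\Delta$ be the set of coordinates in which they then
differ. A point $(t,u)$ of $N_i^+$ separates $X_i^*$ from $X_i^{**}$
only if $u$ lies between the two birth intensities. By (\ref{lip}) this
interval has length at most $\sum_{k\in\Delta}a_{ik}$. Cut it from left
to right into pieces of lengths at most $a_{ik}$, $k\in\Delta$, taking
$k$ in increasing order and each piece as long as possible. Do the same
for $N_i^-$ with $b_{ik}$; these pieces lie in $(m_i,M_i]$. A point
falling in the piece with index $k$ is called an
\emph{$(i,k)$-point}.

A busy period of $Y_i$ is a maximal interval on which $Y_i>0$. A busy
period containing $0$ is declared infected at time $0$. Any other busy
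period is infected at its first moment, if there is one, at which
$X_i^*\ne X_i^{**}$. At that moment an $(i,k)$-point occurs for some
$k\ne i$. By (\ref{dom}), $Y_k$ is then in a busy period infected
strictly earlier.

Suppose that $X_j^*(t)\ne X_j^{**}(t)$, and trace the infections back
to time $0$. We obtain indices $i_0,\dots,i_r=j$ with distinct
neighbours, and times $0=t_0<t_1<\dots<t_r\le t_{r+1}=t$, such that:
\begin{itemize}
\item[(a)] an $(i_p,i_{p-1})$-point occurs at $t_p$, for $1\le p\le r$;
\item[(b)] $Y_{i_p}>0$ on $[t_p,t_{p+1}]$, for $0\le p\le r$;
\item[(c)] $Y_{i_p}$ vanishes somewhere in $[t_{p'+1},t_p)$, for
$1\le p\le r$. Here $p'$ is the largest index below $p$ with
$i_{p'}=i_p$, and $p'=-1$ if there is none.
\end{itemize}
Property (c) holds because the infection times are distinct. The busy
periods involved are therefore distinct, and only the first contains
$0$.

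Fix $i_0,\dots,i_r$, and fix for each $p\ge1$ whether the point in (a)
belongs to $N_{i_p}^+$ or to $N_{i_p}^-$. We bound the expected number
of tuples of points satisfying (a)--(c) by the multivariate Mecke
formula \cite[Theorem~4.4]{lp}. For a Poisson process $N$ of unit
intensity and a measurable $F\ge0$, it states that
$$
\E\sum F(\omega_1,\dots,\omega_r;N)=
\int\E F\left(\omega_1,\dots,\omega_r;N\cup\{\omega_1,\dots,\omega_r\}\right)
d\omega_1\cdots d\omega_r,
$$
where the sum is over tuples of distinct points of $N$.

So add points $\omega_p=(t_p,u_p)$ at fixed times. An added birth point
raises $Y_{i_p}$ by one, whatever $u_p$ is. An added death point must
have $u_p>m_{i_p}$, and then it does not affect $\vY$. Hence (b) and
(c) do not depend on $u_1,\dots,u_r$. The piece in which $u_p$ must lie
is determined by the original points and by $u_1,\dots,u_{p-1}$.
Integrating in the order $u_r,\dots,u_1$, we get for each $p$ a factor
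at most $a_{i_pi_{p-1}}$ for a birth point, or $b_{i_pi_{p-1}}$ for a
death point.

We still need the probability of (b) and (c) for the queues with the
added jumps. These queues are independent. For each $i$, go through the
indices $p$ with $i_p=i$ in increasing order. For $p=0$, (\ref{mart})
bounds the probability of (b) by
$\beta_{i_0}^{y_{i_0}}e^{-\alpha t_1}$. For $p\ge1$, condition on the
path of $Y_i$ up to its first zero at or after $t_{p'+1}$. This path
determines all the earlier requirements on $Y_i$, and (c) says that the
zero precedes $t_p$. No jump is added to $Y_i$ between this zero and
$t_p$, so the conditional law of $Y_i(t_p-)$ is dominated by $\pi_i$.
No jump is added to it in $(t_p,t_{p+1}]$ either. The conditional
probability of (b) is thus at most $G_i(t_{p+1}-t_p)$ for a birth
point, and $\rho_iG_i(t_{p+1}-t_p)$ for a death point.

After summing over the two kinds of points, the contribution of
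$i_0,\dots,i_r$ is at most
$$
\beta_{i_0}^{y_{i_0}}\int\limits_{0<t_1<\dots<t_r<t}e^{-\alpha t_1}
\prod_{p=1}^r\left(a_{i_pi_{p-1}}+\rho_{i_p}b_{i_pi_{p-1}}\right)
G_{i_p}(t_{p+1}-t_p)\,dt_1\cdots dt_r ;
$$
for $r=0$ there is no integration and $t_1=t$. Write
$e^{-\alpha t_1}=e^{-\alpha t}\prod_{p=1}^re^{\alpha(t_{p+1}-t_p)}$ and
let each difference $t_{p+1}-t_p$ range over $(0,\infty)$. By (\ref{G})
and (\ref{C}), the contribution is at most
$$
e^{-\alpha t}\,c_{i_ri_{r-1}}\cdots c_{i_1i_0}\,\beta_{i_0}^{y_{i_0}} .
$$
Summing over $r$ and $i_0,\dots,i_{r-1}$ bounds
$\Pb(X_j^*(t)\ne X_j^{**}(t))$, and (\ref{coup}) gives our last result.

\begin{theorem}\label{t5}
Let (\ref{stab}) and (\ref{lip}) hold, and let the matrix (\ref{C})
have spectral radius less than $1$. Then for all $t\ge0$
$$
\|\vx^*(t)-\vx^{**}(t)\|\le
2e^{-\alpha t}\sum_i\left((I-C)^{-1}\right)_{ji}\beta_i^{y_i}.
$$
In particular, if all row sums of $C$ are at most $c<1$, then in every
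dimension
\begin{equation}\label{b5}
\|\vx^*(t)-\vx^{**}(t)\|\le\frac{2e^{-\alpha t}}{1-c}\,\max_i\beta_i^{y_i}.
\end{equation}
\end{theorem}

When $\alpha_j=\alpha$, the exponent cannot be increased, as the
independent queues of case~4 show.

\begin{remark}
A bound uniform in $d$ cannot follow from (\ref{adm}) and (\ref{stab})
alone. Let all types have the same non-degenerate bounds $l,L,m,M$ with
$L<m$. Choose $v$ strictly between the means of the geometric laws with
ratios $l/M$ and $L/m$. Use the intensities $L,m$ when
$\sum_in_i>vd$, and $l,M$ otherwise. Started from either product
geometric law, the process follows the corresponding stationary queues
until their sum is on the wrong side of $vd$. These queues have their
stationary law at time $0$ and after each Poisson point. By Chernoff's
bound and a union bound, for some $\varepsilon>0$ independent of $d$,
$$
|x_0^*(t)-x_0^{**}(t)|\ge\frac Lm-\frac lM
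-2\left(1+d(L+M)t\right)e^{-\varepsilon d}.
$$
However narrow the intervals are, the projection remembers the initial
distribution for a time exponential in $d$.
\end{remark}

\begin{remark}
Let (\ref{stab}) hold with non-degenerate bounds of type $j$. The best
exponent for the whole admissible class is $\alpha$ if $Q<1$, and
$\gamma$ if all $l_i=0$. In the remaining cases it lies in
$[\gamma,\alpha]$, since the examples of case~4 do not use $Q<1$. We
have not determined it there.
\end{remark}

\end{document}
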